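# From 12 to 18 Months: the Exact Model-independent Lower Bound for a Cap is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acciaio, Beiglböck and Pammer used weak optimal transport to find the extremal models for a 12 month caplet when the 6 month caplet smiles are known. We show that their description of the lower bound does not extend to caps on longer rates. Suppose that all one-period smiles are given, and consider a cap on the $k$-period rate which resets in every period. For $k=2$ its lower price bound is a sum of weak transport problems. For every fixed $k\ge3$ it is PSPACE-hard to decide whether the bound is zero, even if the initial curve is flat, the cap is at the money and each smile has at most four atoms. We also construct examples in which every optimal model has exponentially many yield curves at one date.

The hardness concerns exact or exponentially accurate values, and it is sharp in two respects. Exponential accuracy can be reached in polynomial space. For fixed $k$ and nonnegative rates, inverse polynomial accuracy can be reached in polynomial time.

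*keywords:* fixed-income markets, robust pricing, weak transport, computational complexity

## 1 Introduction

For a single asset and deterministic discounting, the smiles of several maturities come from a martingale exactly when they increase in convex order (Strassen, 1965; Davis and Hobson, 2007). Caplet smiles behave differently, because each of them is a law under its own forward measure.

Acciaio, Beiglböck and Pammer (2021), henceforth ABP, treat two consecutive 6 month smiles. They identify robust pricing with a weak transport problem in the sense of Gozlan et al. (2017), and solve this problem for the 12 month caplet. In their cheapest model the 12 month rate is a function of the current 6 month rate. The function comes from the weak monotone rearrangement (Alfonsi et al., 2020; Backhoff-Veraguas et al., 2020).

We ask how much of this survives with many dates and longer rates. The upper bound for a cap remains explicit for all rates, and the lower bound remains tractable for the 12 month rate. For the 18 month rate, the lower bound can encode any polynomial space computation.

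### 1.1 Robust pricing setting

**Setup 1.1.** Bonds with maturities $0<T_1<\dots<T_{n+1}$ are traded dynamically. For $i\le n$, options of all strikes on $R_i:=p(T_i,T_{i+1})$ are quoted at time zero. They determine the law $\mu_i$ of $R_i$ under the $T_i$-forward measure, which we call a *smile*. Each $\mu_i$ has finite support in $(0,\infty)$. The initial bond prices are $P_1=1$ (a normalization) and $P_{i+1}=P_i\,b(\mu_i)$, where $b$ denotes the barycenter.

A *model* is a filtered probability space $(\Omega,(\mathcal F_i)_{i=1}^{n+1},\mathbb P)$ with a strictly positive, integrable, adapted deflator $(D_i)$. A payoff $\Phi$ at $T_i$ costs $\mathbb E[D_i\Phi]$, and
$$p(T_i,T_j)=\mathbb E[D_j\mid\mathcal F_i]/D_i .$$
The model is *calibrated* if $\mathbb E[D_if(R_i)]=P_i\,\mu_i(f)$ for all $i\le n$ and all bounded Borel $f$.

A caplet is a multiple of a put on a bond. Given strikes $K_i>0$, we therefore study
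$$V_k:=\inf_{\text{calibrated models}}\ \sum_{i=1}^{n+1-k}\mathbb E\big[D_i\,(K_i-p(T_i,T_{i+k}))^+\big],\tag{1.1}$$
and call the sum the *cap price*. The cap resets at every date, so its accrual periods overlap. An instance is *flat* if $b(\mu_i)=1$ and $K_i=1$ for all $i$. In statements about complexity, all data are rationals written in binary.

**Example 1.2.** On a semiannual grid, $n=k=2$ is the caplet problem of ABP, and $k=3$ is a cap on the 18 month rate. On a quarterly grid, $k=4$ is a cap on the 12 month rate, priced from 3 month smiles.

### 1.2 Main results

**Theorem 1.3.** *Fix $k\ge3$. Given a flat instance whose smiles have at most four atoms, and a rational $\delta>0$, it is PSPACE-hard under polynomial time many-one reductions to distinguish the following cases.*

(a) *Some calibrated model has $p(T_i,T_{i+k})=1$ for all $i$. In particular $V_k=0$.*

(b) $V_k\ge\delta$.

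The next result needs no assumption from complexity theory.

**Theorem 1.4.** *For all $k\ge3$ and $r\ge1$ there is a flat instance with $n=k(3r+5)$ smiles, each with at most four atoms, with the following property. The infimum (1.1) is attained, and there is a date $i$ at which, in every optimal model, the pair $(p(T_i,T_{i+1}),p(T_i,T_{i+2}))$ takes at least $2^r$ values.*

Thus the yield curve of an optimal model cannot be a function of fewer than $r/2$ past and present one-period rates. The following more routine facts show how far these theorems can go.

**Proposition 1.5.**

(a) *$V_2$ can be computed exactly in polynomial time. It is attained by a model in which all bond prices at $T_i$ are functions of $R_i$.*

(b) *Given an instance, $k$ and $\delta>0$, one can compute $V_k$ up to an error $\delta$ in polynomial space.*

(c) *If $k$ is fixed and all smiles are supported in $(0,1]$, this can be done in time polynomial in the input length and $1/\delta$.*

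By (b), the problem in Theorem 1.3 is PSPACE-complete. Zero initial rates are only a normalization. The atoms in our construction lie in $[0.999,1.001]$. Multiplying them by $0.99$, the strikes by $0.99^k$ and $D_i$ by $0.99^{i-1}$ makes all rates positive, and multiplies each caplet price by a factor in $[0.99^n,1]$. By (c), the very small $\delta$ in our reduction is then unavoidable unless P = PSPACE.

Model-independent bounds are known to be NP-hard when the number of assets grows (Bertsimas and Popescu, 2002). Hardness is also known for transport problems with many marginals (Altschuler and Boix-Adserà, 2021) or in high dimension (Taşkesen et al., 2023). In (1.1), every quote and every payoff involves a single bond price and at most $k$ periods.

Later work on weak transport, such as Beiglböck et al. (2025), gives duality and attainment for a pair of marginals. In the calibration to SPX and VIX smiles at many maturities, solutions for adjacent dates can be stitched together (Acharya et al., 2026). The same happens here for $k=2$. We know of no earlier hardness result for caplet smiles.

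### 1.3 Martingale formulation

If the three-period rate is deterministic, there are three accounts which roll three-period bonds, one for each residue of $i$ modulo $3$. In units of one of them, the other two form a martingale $(X,Y)$, and the smiles prescribe the laws of $Y/X$, $Y$ and $X$ in turn. This repeats the feature which leads ABP to weak transport: at each date only one coordinate of the martingale is constrained.

**Corollary 1.6.** *The following problems are PSPACE-hard, even for laws with at most four atoms.*

(a) *For fixed $k\ge3$, decide whether given one-period and $k$-period smiles come from a common model.*

(b) *Given laws $\gamma_t,\beta_t,\alpha_t$ with mean one, decide whether there is a positive martingale $(X_i,Y_i)$ with $Y_{3t-1}\sim\beta_t$ and $X_{3t}\sim\alpha_t$, and with $Y_{3t-2}/X_{3t-2}\sim\gamma_t$ under $X_{3t-2}\cdot\mathbb P$.*

In our construction, $Y$ displays a sequence of almost fair coins, each of which may be tossed or skipped. The last smiles confine $X+Y$ to a short interval. The laws of $X$ force $X+Y$ to be correlated with every coin. For suitable correlations, $X+Y$ must then record a weighted sum of all past coins.

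The correlations of a bounded function with independent signs are its Chow parameters. Chow (1961) observed that they determine threshold functions, and Gopalan et al. (2018) proved that testing their feasibility is #P-hard. We use Chow's argument in Lemma 3.3. Replacing an adversary by chance goes back to Papadimitriou (1985), and Haase and Kiefer (2015) apply this to subset-sum games in the setting of Markov decision processes.

### 1.4 Organisation of the paper

Section 2 proves Proposition 1.5. Section 3 shows that a correlation problem for martingale differences is hard, and uses no financial notions. Section 4 encodes this problem in smiles and proves the main results.

## 2 Robust pricing problem

### 2.1 On discounting

Let $Z$ be a strictly positive martingale with mean one. Replacing $\mathbb P$ by $Z_{n+1}\cdot\mathbb P$ and $D_i$ by $D_i/Z_i$ changes no bond price and no option price. We call this a *change of numéraire*.

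Put $\bar D_i=R_1\cdots R_{i-1}$. In a calibrated model, $D_i/\bar D_i$ is a martingale with mean one, so we can arrange $D=\bar D$. Passing next to the filtration generated by $R$ preserves calibration. By Jensen's inequality it does not increase the cap price. Hence
$$V_k=\min_{\mathbb Q}\max_\theta\ \mathbb E^{\mathbb Q}[G_\theta],\qquad G_\theta:=\sum_{i=1}^{n+1-k}\theta_i\,(K_i\bar D_i-\bar D_{i+k}).\tag{2.1}$$
Here $\mathbb Q$ runs over the calibrated laws on $\Omega_0:=\prod_i\operatorname{supp}\mu_i$, and $\theta_i\in[0,1]$ is a function of $R_1,\dots,R_i$.

For a finitely supported law $\mu$ on $(0,\infty)$, define $\mu^*$ by
$$\mu^*(f)=\frac1{b(\mu)}\int xf(1/x)\,\mu(dx).$$
Then $\mu_i^*$ is the law of $1/R_i$ under the $T_{i+1}$-forward measure $\mathbb Q_{i+1}:=D_{i+1}\cdot\mathbb P/P_{i+1}$.

### 2.2 Bounds which extend to many dates

*Proof of Proposition 1.5(a).* We claim that
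$$V_2=\sum_{i=1}^{n-1}P_{i+1}\min_{\pi\in\Pi(\mu_i^*,\mu_{i+1})}\int(K_ix-b(\pi_x))^+\,\mu_i^*(dx),\tag{2.2}$$
where $\Pi$ denotes the set of couplings and $\pi_x$ the disintegration of $\pi$. Each summand is a weak transport problem as in ABP, and a linear program of polynomial size.

In a calibrated model, the $i$-th caplet costs
$$P_{i+1}\,\mathbb E^{\mathbb Q_{i+1}}\Big[\big(K_i/R_i-\mathbb E^{\mathbb Q_{i+1}}[R_{i+1}\mid\mathcal F_i]\big)^+\Big].$$
Conditioning on $R_i$ gives "$\ge$" in (2.2).

Conversely, take minimizers $\pi^i$. Let $R$ be the Markov chain with $R_1\sim\mu_1$ and transitions $\pi^i_{1/R_i}$, and let $D=\bar D$. Since $\mathbb E[D_{i+1}f(R_{i+1})]=\mathbb E[D_iR_i\,\pi^i_{1/R_i}(f)]$, this model is calibrated by induction. It attains every summand, and its bond prices at $T_i$ are functions of $R_i$. ∎

**Remark 2.1.** The upper bound is explicit for every $k$, by the Neyman–Pearson argument. Let $g_i(u)$ be the least first moment of a measure of mass $u$ dominated by $P_i\mu_i$. For $A\in\mathcal F_i$ and $j\ge i$ we have $\mathbb E[D_{j+1}1_A]\ge g_j(\mathbb E[D_j1_A])$. As the $g_j$ are increasing, the $i$-th caplet costs at most
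$$\max_{0\le u\le P_i}\ \big(K_iu-g_{i+k-1}\circ\dots\circ g_i(u)\big).$$
Equality holds for all $i$ on $\Omega=[0,1]$, with every $\mathcal F_i$ the Borel $\sigma$-algebra, $D_1=1$ and $D_j=(g_{j-1}\circ\dots\circ g_1)'$.

### 2.3 Approximating the lower bound

*Proof of Proposition 1.5(b).* Choose an integer $\kappa$ of polynomial bit length with $K_i\le\kappa$ and $\kappa^{-1}\le\bar D_i\le\kappa$ on $\Omega_0$. For any law $\mathbb Q$ on $\Omega_0$, put
$$e_i=\sum_s\big|\mathbb E^{\mathbb Q}[\bar D_i1_{R_i=s}]-P_i\mu_i(\{s\})\big|,\qquad e=\sum_ie_i .$$

Suppose $e_j=0$ for $j<i$, so that $\mathbb E^{\mathbb Q}\bar D_i=P_i$. Resample $R_i$ by a maximal coupling of its law under $\bar D_i\cdot\mathbb Q$ with $P_i\mu_i$. This makes $e_i=0$, keeps the earlier $e_j$ at zero, and alters the path with probability at most $\kappa e_i/2$. So $e$ grows at most by the factor $1+n\kappa^2$. Since $|G_\theta|\le n\kappa^2$, the cap price changes by at most $n\kappa^3e_i$.

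Doing this for $i=1,\dots,n$ calibrates $\mathbb Q$ at a cost of at most $\Theta e$, where $\Theta=n^2\kappa^3(1+n\kappa^2)^n$. We may therefore replace the calibration constraint in (2.1) by the penalty $\Theta e$. The minimax theorem gives
$$V_k=\max_{|f_i|\le\Theta}\ \max_\theta\ \min_{\Omega_0}\Big(G_\theta+\sum_i\big(P_i\mu_i(f_i)-\bar D_if_i(R_i)\big)\Big).$$
This is the value of an alternating game with moves $f,R_1,\theta_1,R_2,\theta_2,\dots$. Restricting $f$ and $\theta$ to a grid of mesh $\delta/(3n\kappa^2)$ changes the value by at most $\delta$. A play then has polynomial length, and depth-first search evaluates the game in polynomial space. ∎

*Proof of Proposition 1.5(c).* We discretize and relax the martingale condition, as Guo and Obłój (2019) do for martingale transport. Let $W_i$ be the vector of prices $p(T_i,T_{i+j})$, $1\le j\le\min(k,n+1-i)$, with all coordinates but the first rounded down to multiples of $h$. Put
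$$\lambda_i(w)=\mathbb E[D_i1_{W_i=w}],\qquad \lambda_i(w,v)=\mathbb E[D_{i+1}1_{W_i=w,\,W_{i+1}=v}].$$
These nonnegative numbers satisfy the following linear constraints:

- The first coordinate of $w$ has distribution $P_i\mu_i$ under $\lambda_i(\cdot)$.
- The row sums of $\lambda_i(\cdot,\cdot)$ are $w^1\lambda_i(w)$, and its column sums are $\lambda_{i+1}(v)$.
- For $j\ge2$, $\ \big|\sum_v\lambda_i(w,v)(w^1v^{j-1}-w^j)\big|\le h\sum_v\lambda_i(w,v)$.

So the minimum of $\sum_{i,w}\lambda_i(w)(K_i-w^k)^+$ under these constraints is at most $V_k+nh$.

Conversely, a feasible point defines a Markov chain $W$ with initial law $\lambda_1$ and transitions proportional to $\lambda_i(w,\cdot)$. With $D_i=W_1^1\cdots W_{i-1}^1$ it is a calibrated model. Induction on $j$ gives $|p(T_i,T_{i+j})-W_i^j|\le(j-1)h$, so the minimum is at least $V_k-nkh$. Take $h=\delta/(nk)$. ∎

## 3 A correlation problem for coins

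### 3.1 Notation and setting

Let *frequencies* $q_1,\dots,q_m\in(0,1]$ be given. A *coin sequence* is a process $\xi_t\in\{-1,0,1\}$, adapted to some filtration $(\mathcal G_t)_{t=0}^m$, with $\xi_t\ne0$ whenever $q_t=1$. It is *fair* if $\mathbb E[\xi_t\mid\mathcal G_{t-1}]=0$ for all $t$. In a fair sequence, a coin with $q_t=1$ is a uniform sign independent of $\mathcal G_{t-1}$.

Let also $c_1,\dots,c_m\in[0,1]$ and $\tau\ge0$ be given. A *$\tau$-solution* of $(q,c)$ consists of a coin sequence and a random variable $\eta\in[-1,1]$ such that, for all $t$,
$$\mathbb E\big|\mathbb E[\xi_t\mid\mathcal G_{t-1}]\big|\le\tau,\qquad|\mathbb E\xi_t^2-q_t|\le\tau,\qquad\mathbb E[\eta\xi_t]\ge c_t-\tau .$$

**Lemma 3.1.** *Given a $\tau$-solution, after enlarging the filtration by independent randomness there is a fair coin sequence $\tilde\xi$ with $\tilde\xi_t^2=\xi_t^2$ and $\mathbb E|\tilde\xi_t-\xi_t|\le\tau$.*

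*Proof.* Let $\theta_t=\mathbb E[\xi_t\mid\mathcal G_{t-1}]$. If $\xi_t=\operatorname{sgn}\theta_t\ne0$, reverse its sign with probability
$$\frac{|\theta_t|}{2\,\mathbb P(\xi_t=\operatorname{sgn}\theta_t\mid\mathcal G_{t-1})}\le\frac12 .$$
The resulting $\tilde\xi_t$ has conditional mean zero, and $\mathbb E|\tilde\xi_t-\xi_t|=\mathbb E|\theta_t|$. ∎

### 3.2 Bounded sums of coins

A *subset-sum game* has $g\ge1$ rounds. In each round, first the opponent and then the player picks a number, each from a prescribed pair of nonnegative integers. The player wins if the total equals a prescribed target. Deciding whether she has a winning strategy is PSPACE-complete (Fearnley and Jurdziński, 2015).

Multiply all numbers by four and center the opponent's pairs. In round $j$ the opponent then picks a sign $\varepsilon_j$, and the player picks $e_j\in\{0,1\}$. She wins if
$$\sum_{j=1}^g(\varepsilon_ju_j+v_j^{e_j})=u_0 .$$
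Here all numbers are even integers, and $u_j,v_j^0,v_j^1\ge0$ for $j\ge1$.

Put $W=2+|u_0|+\sum_{j\ge1}(u_j+v_j^0+v_j^1)$ and $N_j=4^jW$. Define weights $a_t$ and frequencies $q_t$ for $t\le r:=3g+3$ as follows, with $1\le j\le g$.

| $t$ | $1$ | $2$ | $3j$ | $3j+1$ | $3j+2$ | $r$ |
|---|---|---|---|---|---|---|
| $a_t$ | $u_0+\sum_{l=0}^gN_l$ | $N_0$ | $u_j$ | $N_j+v_j^0$ | $N_j+v_j^1$ | $M$ |
| $q_t$ | $1$ | $1$ | $1$ | $1/2$ | $1/2$ | $2^{-g-1}$ |

Here $M$ is the least power of two with $M\ge\sum_{t<r}a_t$. The weights are even and nonnegative, and $M\ge N_g\ge2^{2g+1}$. Write $z=\sum_{t\le r}a_t\xi_t$.

**Lemma 3.2.**

(a) *If the player has a winning strategy, there is a fair coin sequence with $\mathbb E\xi_t^2=q_t$ for all $t$ and $|z|\le M$.*

(b) *Otherwise, every fair coin sequence satisfies $\mathbb P(|z|>M)\ge\frac12\big(\frac1M+\mathbb E\xi_r^2-q_r\big)$.*

*Proof.* Put $\lambda=\sum_{t<r}a_t\xi_t$ and $s=-\xi_1$. Then $\lambda=\sum_{j=0}^gN_jd_j+\lambda'$, where
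$$d_0=\xi_2-s,\qquad d_j=\xi_{3j+1}+\xi_{3j+2}-s,$$
$$\lambda'=-su_0+\sum_{j=1}^g\big(u_j\xi_{3j}+v_j^0\xi_{3j+1}+v_j^1\xi_{3j+2}\big).$$
Since $|d_j|\le3$ and $|\lambda'|<W$, we have $\lambda=0$ if and only if $\lambda'$ and all $d_j$ vanish.

Let $G_j=\{d_0=\dots=d_j=0\}$. For $j\ge1$, on $G_j$ the pair $(\xi_{3j+1},\xi_{3j+2})$ is $(s,0)$ or $(0,s)$. We read this as the answer $e_j=0$ or $e_j=1$ to the move $\varepsilon_j=s\xi_{3j}$. So $\lambda=0$ if and only if $G_g$ occurs and the resulting play is won.

(a) To toss a coin means to set it equal to a new independent uniform sign. Coins which are not tossed are zero. Toss all coins with $q_t=1$. Let $e_j$ be the answer of the winning strategy to $s\xi_3,\dots,s\xi_{3j}$. Of the coins $3j+1$ and $3j+2$, toss only coin $3j+1+e_j$ on $G_0$, and only the other one off $G_0$.

The event $G_0$ has probability $1/2$ and is independent of $e_j$, so both coins have frequency $1/2$. Moreover $\lambda=0$ exactly when $G_0$ occurs and these $g$ tosses all show $s$. This has probability $q_r$. Toss coin $r$ exactly when $\lambda=0$. Since $|\lambda|\le M$, we get $|z|\le M$.

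(b) On $G_j$, let $\varphi_j$ be the player's optimal winning probability against uniformly random signs, from the position reached after $j$ rounds. Then $\varphi_0\le1-2^{-g}$.

Conditionally on $\mathcal G_{3j}$, fairness gives
$$\mathbb P(\xi_{3j+1}=s)=\tfrac12\mathbb P(\xi_{3j+1}\ne0),\qquad \mathbb P(\xi_{3j+1}=0,\ \xi_{3j+2}=s)\le\tfrac12\mathbb P(\xi_{3j+1}=0).$$
Hence $\mathbb P(d_j=0\mid\mathcal G_{3j})\le\frac12$. Also, $s\xi_{3j}$ is uniform given $\mathcal G_{3j-1}$, and $\varphi_{j-1}$ is the average over $\varepsilon_j$ of the maximum of $\varphi_j$ over $e_j$. It follows that $\mathbb E[1_{G_j}\varphi_j]\le\frac12\mathbb E[1_{G_{j-1}}\varphi_{j-1}]$, and so
$$\mathbb P(\lambda=0)\le2^{-g-1}(1-2^{-g})\le q_r-1/M .$$
Finally,
$$\mathbb P(|z|>M)\ge\mathbb P(\lambda\xi_r>0)=\tfrac12\mathbb P(\lambda\ne0,\ \xi_r\ne0)\ge\tfrac12\big(\mathbb E\xi_r^2-\mathbb P(\lambda=0)\big).\qquad∎$$

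### 3.3 From bounds to correlations

We now express the condition $|z|\le M$ through correlations which can be computed without knowing the coin sequence.

Let $M=2^h$ with $h\ge1$. Let $a_1,\dots,a_r\in[0,M]$ be any even integers with sum at most $2M$, and let $q_1,\dots,q_r\in(0,1]$. Append $2h+2$ coins of frequency one, with weights
$$1;\qquad1,2,4,\dots,M/2;\qquad1,2,4,\dots,M/2;\qquad M .$$
Put $m=r+2h+2$, $r'=r+h+1$, and
$$c_t=\frac{a_tq_t}{2M}\quad(t<m),\qquad c_m=\frac34-\frac1{4M^2}\sum_{t\le r}a_t^2q_t .$$
These numbers lie in $[0,1]$. Using $1+4+\dots+(M/2)^2=(M^2-1)/3$, one finds
$$\Gamma:=\sum_{t\le m}a_tc_t=M+\frac1{4M}\sum_{t\le r'}a_t^2q_t .\tag{3.1}$$
For a fair coin sequence, let $z$, $y$ and $\Lambda$ be the sums of $a_t\xi_t$ over $t\le r$, $t\le r'$ and $t\le m$, respectively. Then $z$ and $y$ are even, $\Lambda$ is odd, and $|y-z|\le M$.

**Lemma 3.3.**

(a) *Suppose some fair sequence $(\xi_t)_{t\le r}$ has $\mathbb E\xi_t^2=q_t$ for all $t\le r$ and $|z|\le M$. Then $(q,c)$ has a $0$-solution.*

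(b) *For any $\tau$-solution, the sums formed with the fair sequence of Lemma 3.1 satisfy*
$$\mathbb E|\eta-\operatorname{sgn}\Lambda|+\frac{\mathbb P(|z|>M)}{2M^2}\le11M\tau .$$

*Proof.* In a fair sequence, $\Lambda-y$ is independent of $\mathcal G_{r'}$ and uniform on the odd integers in $(-2M,2M)$. These are the midpoints of the intervals $[2l,2l+2]$ which tile $[-2M,2M]$. Since $y$ is even, the functions $|y+\cdot|$ and $\operatorname{sgn}(y+\cdot)$ are affine inside each interval. We may thus integrate them against the uniform law on $[-2M,2M]$, and obtain
$$\mathbb E[\operatorname{sgn}\Lambda\mid\mathcal G_{r'}]=\frac y{2M}\quad\text{on }\{|y|\le2M\},\tag{3.2}$$
$$\mathbb E|\Lambda|=M+\frac1{4M}\Big(\sum_{t\le r'}a_t^2\,\mathbb E\xi_t^2-\mathbb E\big[((|y|-2M)^+)^2\big]\Big).\tag{3.3}$$

(a) Append independent uniform signs and take $\eta=\operatorname{sgn}\Lambda$. We have $|y|\le2M$, so (3.2) gives $\mathbb E[\eta\xi_t]=c_t$ for $t\le r'$. For $r'<t<m$, exchanging the coins $t$ and $t-h$ leaves $\Lambda$ and the joint law unchanged. Thus $\mathbb E[\eta\xi_t]=c_{t-h}=c_t$. By (3.1) and (3.3), $\sum_ta_t\mathbb E[\eta\xi_t]=\mathbb E|\Lambda|=\Gamma$, which gives the remaining case $t=m$.

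(b) The weights sum to at most $5M$, and $\mathbb E[\eta\tilde\xi_t]\ge c_t-2\tau$. Hence $\mathbb E[\eta\Lambda]\ge\Gamma-10M\tau$.

If $|z|>M$, then $|z|\ge M+2$. In this case, with conditional probability $1/(2M)$ we have $y-z=M\operatorname{sgn}z$, and so $|y|\ge2M+2$. As $\sum_{t\le r'}a_t^2\le3M^2$, (3.3) yields
$$\mathbb E|\Lambda|\le\Gamma+M\tau-\frac{\mathbb P(|z|>M)}{2M^2}.$$
Since $|\Lambda|\ge1$ and $|\eta|\le1$, we have $|\eta-\operatorname{sgn}\Lambda|\le|\Lambda|-\eta\Lambda$. The claim follows by taking expectations. ∎

## 4 From coins to smiles

**Proposition 4.1.** *Fix $k\ge3$. Given rational $q_t\in(0,1]$ and $c_t\in[0,1]$ for $t\le m$, and a rational $\tau\in(0,1]$, one can compute in polynomial time a number $\delta>0$ and a flat instance with $n=k(m+1)$ smiles. Each smile has at most four atoms, all in $[0.999,1.001]$, and the following hold.*

(a) *If $(q,c)$ has a $0$-solution, some calibrated model has $p(T_i,T_{i+k})=1$ for all $i$.*

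(b) *Every calibrated model with cap price at most $\delta$ carries a $\tau$-solution, after a change of numéraire.*

(c) *If the cap price in (b) is zero and $i=k(t-1)+2$ with $t\le m$, then some function $H$ of $(p(T_i,T_{i+1}),p(T_i,T_{i+2}))$ satisfies $\mathbb E\big|H-\mathbb E[\eta\mid\mathcal G_t]\big|\le\tau$.*

### 4.1 The smiles

Put
$$\sigma=\frac{\min(\tau,q_1,\dots,q_m)}{100},\qquad L_t=\sigma^{3(m+1-t)}\ \ (0\le t\le m),\qquad\epsilon=L_0,\qquad\delta=\sigma\epsilon .$$
For $1\le t\le m+1$, let $\ell_t=4L_{t-1}$ and $\rho_t=(1+\ell_t)/(1-\ell_t)$. We define three families of laws, all with mean one.

- For $t\le m+1$, the law $\gamma_t$ is supported on $\{\rho_t,1/\rho_t\}$.
- For $t\le m$, the law $\beta_t$ gives mass $q_t/2$ to each of $1\pm2L_t$, and mass $1-q_t$ to $1$.
- For $t\le m$, the law $\alpha_t$ gives mass $w_t/2$ to each of $1\pm3L_t$, and mass $(1-w_t)/2$ to each of $1\pm L_t$, where
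$$2L_tw_t=L_tq_t-\epsilon(c_t-2\sigma).\tag{4.1}$$
Since $\epsilon/L_t\le\sigma^3$, we have $0<w_t<1$.
- The law $\alpha_{m+1}=\beta_{m+1}$ is supported on the two points $x_\pm=(1\pm\epsilon/2)(1\pm\ell_{m+1})$.

Write $i_t=k(t-1)$. The smiles are
$$\mu_{i_t+1}=\gamma_t,\qquad\mu_{i_t+2}=\beta_t^*,\qquad\mu_{i_t+3}=\alpha_t\qquad(1\le t\le m+1),$$
and all other smiles are the point mass at $1$. These data have polynomial bit length.

### 4.2 From a solution to a model

*Proof of Proposition 4.1(a).* Let $(\xi^0,\eta)$ be a $0$-solution. Multiply $\xi^0$ and $\eta$ by one independent uniform sign, which we add to $\mathcal G_0$. The martingale $\eta_t=\mathbb E[\eta\mid\mathcal G_t]$ then has mean zero, and
$$\mathbb E[\eta_t1_{\xi^0_t=1}]=-\mathbb E[\eta_t1_{\xi^0_t=-1}]\ge c_t/2 .\tag{4.2}$$

We construct a martingale $(X,Y)$ starting from $(1,1+\epsilon\eta_0)$. It moves only at the dates $i_t+1$, $i_t+2$ and $i_t+3$, which form round $t$. All randomizations use new independent uniform variables. Before round $t$ we will have
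$$S:=X+Y=2+\epsilon\eta_{t-1},\qquad|X-1|\le3L_{t-1}.$$

*Date $i_t+1$, for $t\le m+1$.* Keep $S$ fixed and split $X$ into the two values $\frac S2(1\pm\ell_t)$, preserving its mean. This is possible because $|S/2-1|\le L_{t-1}/2$, so these values enclose $[1-3L_{t-1},1+3L_{t-1}]$. Afterwards $|Y-1|\le5L_{t-1}$ and $Y/X\in\{\rho_t,1/\rho_t\}$. Under $X\cdot\mathbb P$ this ratio has mean one, so its law is $\gamma_t$.

*Date $i_t+2$, for $t\le m$.* Reveal $\mathcal G_t$ and move $S$ to $2+\epsilon\eta_t$. With probability $1-\sigma$ put $\xi_t=\xi_t^0$. With probability $\sigma$, draw $\xi_t\in\{-1,0,1\}$ with second moment $q_t$ and mean $(Y_{i_t+1}-1)/(2\sigma L_t)$. Such a law exists because this mean has modulus at most $3\sigma^2\le q_t$. Set
$$Y=1+2L_t\xi_t,\qquad X=S-Y=1-2L_t\xi_t+\epsilon\eta_t .$$
This is a martingale step. Since $\mathbb EY=1$ and $\mathbb E\xi_t^2=q_t$, we have $Y\sim\beta_t$.

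*Date $i_t+3$, for $t\le m$.* The current $X$ has mean one and lies in $[1-3L_t,1+3L_t]$. By (4.1), (4.2) and $\mathbb P(\xi_t\ne\xi^0_t)\le\sigma$,
$$\mathbb E(X-1-L_t)^+=\mathbb E[(L_t+\epsilon\eta_t)1_{\xi_t=-1}]\le\frac{L_tq_t}2-\frac{\epsilon c_t}2+\epsilon\sigma=L_tw_t .$$
In the same way, $\mathbb E(1-L_t-X)^+\le L_tw_t$. So the call function of $X$ is dominated by that of $\alpha_t$ at the four atoms of $\alpha_t$. Between the atoms, the first function is convex and the second is affine. Hence the law of $X$ precedes $\alpha_t$ in convex order. By Strassen's theorem, a martingale step takes $X$ to the law $\alpha_t$. We make this step and keep $S$ fixed.

*The last two moves.* After date $km+1$, both $X$ and $Y$ lie in $[x_-,x_+]$. Split $Y$ into $x_\pm$ at date $km+2$, and $X$ into $x_\pm$ at date $km+3$, each time keeping the other coordinate fixed.

Both coordinates stay positive. Define
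$$D_i=\begin{cases}Y_i&i\equiv2\pmod k,\\ 1&i\equiv3\pmod k,\\ X_i&\text{otherwise.}\end{cases}\tag{4.3}$$
Then $p(T_i,T_{i+k})=1$ for all $i$. At the three dates of a round, $R_i$ equals $Y_i/X_i$, $1/Y_i$ and $X_i$. At all other dates $R_i=1$. So the model is calibrated. ∎

### 4.3 From a model to a solution

*Proof of Proposition 4.1(b) and (c).* Write $\|\cdot\|$ for the $L^1$ norm. All $D_i$ have mean one, so a cap price of at most $\delta$ means
$$\sum_i\big\|D_i-\mathbb E[D_{i+k}\mid\mathcal F_i]\big\|\le2\delta .\tag{4.4}$$
By a change of numéraire we may assume $D_{km+3}=1$. Define the martingales
$$X_i=\mathbb E[D_{n+1}\mid\mathcal F_i],\qquad Y_i=\mathbb E[D_{km+2}\mid\mathcal F_i].$$

*Step 1: $(X,Y)$ almost has the prescribed laws.* Telescoping (4.4) shows that, for $i\equiv1,2,3\pmod k$, the variable $D_i$ is within $2\delta$ of $X_i$, $Y_i$, $1$, respectively. Consequently $D_iR_i=\mathbb E[D_{i+1}\mid\mathcal F_i]$ is within $2\delta$ of $Y_i$, $1$, $X_i$, respectively. In the third case we use that $R_j=1$ at the dates between two rounds. Since $R_i\in[1/2,2]$, we get
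$$\|Y_i-R_iX_i\|\le6\delta\ \ (i\equiv1),\qquad\|Y_i-1/R_i\|\le6\delta\ \ (i\equiv2),\qquad\|X_i-R_i\|\le6\delta\ \ (i\equiv3).\tag{4.5}$$

For $i=i_t+2$, the law of $1/R_i$ under $D_iR_i\cdot\mathbb P$ is $\beta_t$. For $i=i_t+3$, the law of $R_i$ under $D_i\cdot\mathbb P$ is $\alpha_t$. Both densities are within $2\delta$ of $1$. So whenever $|f|\le1$ on $[1/2,2]$,
$$|\mathbb Ef(1/R_{i_t+2})-\beta_t(f)|\le2\delta,\qquad|\mathbb Ef(R_{i_t+3})-\alpha_t(f)|\le2\delta .\tag{4.6}$$

*Step 2: the last round confines $X+Y$.* Let $i=km+1$, $R=R_i$ and $S=X_i+Y_i$. The variables $X'=\mathbb E[R_{i+2}\mid\mathcal F_i]$ and $Y'=\mathbb E[1/R_{i+1}\mid\mathcal F_i]$ lie in $[x_-,x_+]$. They are within $6\delta$ of $X_i$ and $Y_i$. By (4.5),
$$\|S-(1+R)X'\|\le24\delta,\qquad\|S-(1+1/R)Y'\|\le30\delta .$$
The factors $1+R$ and $1+1/R$ are $2/(1-\ell_{m+1})$ and $2/(1+\ell_{m+1})$ in some order. So at each sample point, one of the two products is at least $2-\epsilon$ and the other is at most $2+\epsilon$. Hence $\mathbb E(|S-2|-\epsilon)^+\le54\delta$.

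Let $\eta$ be $(S-2)/\epsilon$ truncated to $[-1,1]$. Then
$$\big\|X_j+Y_j-2-\epsilon\,\mathbb E[\eta\mid\mathcal F_j]\big\|\le54\delta\qquad(j\le km+1).\tag{4.7}$$

*Step 3: the coins.* For $1\le t\le m$, put $\mathcal G_t=\mathcal F_{i_t+2}$ and define $\xi_t$ by $1/R_{i_t+2}=1+2L_t\xi_t$. Let $\mathcal G_0$ be trivial and $\xi_0=0$. This is a coin sequence, and $|\mathbb E\xi_t^2-q_t|\le2\delta$ by (4.6). As $Y$ is a martingale with mean one, (4.5) gives
$$\big\|2L_t\,\mathbb E[\xi_t\mid\mathcal G_{t-1}]-2L_{t-1}\xi_{t-1}\big\|\le12\delta .$$
Thus $\|\mathbb E[\xi_t\mid\mathcal G_{t-1}]\|\le\sigma^3+6\sigma\le\tau$.

*Step 4: the correlations.* Let $i=i_t+2$ and $f(x)=(|x-1|-L_t)^+$. By (4.1), (4.5) and (4.6),
$$\mathbb Ef(X_{i+1})\le\alpha_t(f)+8\delta=L_tq_t-\epsilon(c_t-2\sigma)+8\delta .$$
On the other hand, $f(x)\ge\xi_t(1-x)-L_t\xi_t^2$. By (4.5) and (4.7), $1-X_i$ is within $60\delta$ of $2L_t\xi_t-\epsilon\,\mathbb E[\eta\mid\mathcal G_t]$. The martingale property of $X$ now gives
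$$\mathbb Ef(X_{i+1})\ge\mathbb E[\xi_t(1-X_i)]-L_t\,\mathbb E\xi_t^2\ge L_tq_t-\epsilon\,\mathbb E[\eta\xi_t]-62\delta .$$
Comparing the two bounds and using $\delta=\sigma\epsilon$, we obtain $\mathbb E[\eta\xi_t]\ge c_t-72\sigma\ge c_t-\tau$. This proves (b).

If the cap price is zero, the approximations in Step 1 are identities. For $i=i_t+2$ they give $p(T_i,T_{i+1})=1/Y_i$ and $p(T_i,T_{i+2})=X_i/Y_i$. So $H=(X_i+Y_i-2)/\epsilon$ is a function of these two prices, and (c) follows from (4.7). ∎

### 4.4 Proofs of the main results

*Proof of Theorem 1.3.* Given a subset-sum game, form the weights and frequencies of Section 3.2 and extend them as in Section 3.3. Apply Proposition 4.1 with $\tau=1/(64M^4)$. All of this takes polynomial time.

If the player has a winning strategy, Lemmas 3.2(a) and 3.3(a) give a $0$-solution. By Proposition 4.1(a), we are in case (a) of the theorem.

Suppose she has none, and that $V_k<\delta$. Proposition 4.1(b) gives a $\tau$-solution. Lemmas 3.2(b) and 3.3(b), applied to the associated fair sequence, yield
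$$\tfrac12\big(\tfrac1M-\tau\big)\le\mathbb P(|z|>M)\le22M^3\tau .$$
This implies $1\le45M^4\tau$, which contradicts the choice of $\tau$. Hence $V_k\ge\delta$. ∎

*Proof of Theorem 1.4.* In Section 3.3 take $a_t=2^t$ and $q_t=1$ for $t\le r$, and $M=2^{r+1}$. Then $m=3r+4$, and $|z|\le M$ always holds. Apply Proposition 4.1 with $\tau=1/(64M^4)$. By Lemma 3.3(a) and Proposition 4.1(a), $V_k=0$ is attained.

Consider an optimal model, its $\tau$-solution and the associated fair sequence. Let $H$ be as in Proposition 4.1(c) for $t=r$. By (3.2), the conditional expectation of $\operatorname{sgn}\Lambda$ at step $r$ is $z/(2M)$. The independent enlargement in Lemma 3.1 does not affect conditional expectations of $\eta$. Lemma 3.3(b) therefore gives
$$\mathbb E\Big|H-\frac z{2M}\Big|\le12M\tau<\frac2{M^2}.$$

The variable $z/(2M)$ is uniform on $2^r=M/2$ points with spacing $2/M$. If $H$ took fewer than $2^r$ values, one of these points would be at distance at least $1/M$ from all of them. The left-hand side would then be at least $2/M^2$. So $H$ takes at least $2^r$ values, and so does the pair of bond prices of which it is a function. ∎

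*Proof of Corollary 1.6.* Use the instances from the proof of Theorem 1.3. For (a), prescribe the point mass at $1$ as the smile of every $p(T_i,T_{i+k})$.

For (b), take $k=3$. If the player has a winning strategy, Section 4.2 constructs the required martingale. Conversely, any such martingale, extended constantly to date $n+1$, defines through (4.3) a calibrated model with cap price zero. The player then has a winning strategy. ∎
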